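# First Degree Matrix Product Operators: Dynamics, Light Cones, & Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** First degree infinite matrix product operators (iMPOs) are local in the Frobenius norm, but their energies can grow exponentially with system size. We show that every Hermitian one nevertheless generates a unique dynamics at infinite temperature. Let $d$ be the on-site dimension and $\lambda<1$ the spectral radius of the transfer matrix $T_A$. For $\lambda>1/d$ we prove a Frobenius light cone $x\sim t^z$ for every $z>z_*=2/(1+\log_d(1/\lambda))$. The mean length of an evolving operator therefore always grows with an exponent below 2, and explicit qubit iMPOs of bond dimension 20 come arbitrarily close to 2. The upper bound uses only the exponential decay of Frobenius norms. In that larger class, with no restriction on bond dimension, a fixed fraction of an operator can reach a distance of order $t^{z_*}$ along a sequence of times. Finally, almost-Schmidt truncation changes infinite-temperature correlators of single-site operators by an amount nearly linear in the discarded norm and polynomial in time.

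## I. Introduction

The theory of dynamics on infinite spin chains measures interactions in the sup norm [2,3], while tensor network algorithms measure them in the Frobenius norm. Parker, Cao and Zaletel [1] identified the iMPOs suited to the second norm. These *first degree* operators have canonical forms and can be compressed directly in the thermodynamic limit. Their terms of range $r$ decay exponentially in the normalized Frobenius norm, which is also the defining property of the quasilocal charges of integrable chains [4].

The two norms can differ by a factor $d^{r/2}$. As Ref. [1] observes, a first degree operator can have a superextensive ground state energy, and the commutator of two of them can leave the class. Such operators are set aside there as unphysical. Yet the Frobenius norm is meant for infinite-temperature dynamics, which raises a question: *does every Hermitian first degree operator generate such a dynamics, and how fast does it spread information?*

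The dynamics always exists, and its speed limit is of a new kind. The main result of this work is that the weight of an evolved operator beyond distance $x$ obeys
$$
w(x,t)\le C\,\frac{(1+|t|)^p}{x^{p-1}}\qquad\text{for } 2\le p<p_*:=\frac{2}{1-\gamma},\tag{1}
$$
where $\lambda=d^{-\gamma}$ and $0<\gamma<1$. For each such $\lambda$ we give an iMPO with $w\ge c\,t^{p_*}/x^{p_*-1}$ in the far region $x\ge t^{11}$. Thus $\lambda=1/d$ is the exact threshold for Lieb–Robinson bounds to hold throughout the class, and 2 is the supremum of the growth exponents of mean operator length. With unrestricted bond dimension, we also show that the front itself can move with exponent $z_*=p_*/(p_*-1)$ along a sequence of times.

Frobenius light cones have been studied for power-law interactions [5,6], with optimal exponents in one dimension [7] and more recently in any dimension [8]. Those results assume sup norm bounds on few-body terms. Our upper bound borrows two tools from Chen and Lucas [7]: tracking the rightmost site of an operator, and combining Hölder's inequality with interpolation. Among unbounded interactions, Bose–Hubbard models have a linear light cone at finite density [9], while specially designed boson chains can signal faster than linearly [10]. We know of no earlier light cone, or superballistic example, for spin chains assumed to be exponentially local only in the Frobenius norm.

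Section II explains the exponent and Section III sets notation. Sections IV and V construct the dynamics and prove (1). Section VI treats compression and Section VII gives the examples. Longer proofs are in the Appendices.

## II. The Idea of the Light Cone

We begin with a heuristic. At infinite temperature, a given word of $m$ spins occurs with density $\rho=d^{-m}$. A term that moves this word by one site with amplitude $v$ has squared Frobenius norm $\rho v^2$. Decay like $\lambda^m$ therefore permits $v=(\lambda d)^{m/2}$, which is unbounded once $\lambda>1/d$.

A word passing the origin displaces the spins there, so a local operator becomes sensitive to where the word started. This happens with probability about $\rho vt$. Setting $x=vt$ and using $\rho=v^{-p_*}$ gives
$$
w\sim \rho x=t^{p_*}/x^{p_*-1}.
$$
We must show that nothing is faster, and that slower words do not spoil the motion of a fast one.

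## III. Review of First Degree Operators

Let $\tau$ be the normalized trace, $\|A\|_p=\tau(|A|^p)^{1/p}$, and $\|A\|$ the sup norm. Let $L^2$ be the completion of the finitely supported operators in $\|\cdot\|_2$. The limits of sequences bounded in sup norm form an algebra $\mathcal R\subset L^2$, the hyperfinite II$_1$ factor. The normalized partial trace $E_I$ onto a set of sites $I$ is an orthogonal projection on $L^2$ and contracts every $p$-norm. We write $E_x=E_{(-\infty,x]}$.

Throughout, $H$ is Hermitian and translation invariant. Expand it in an orthonormal basis of product strings, drop the identity, and group the strings by their first and last nontrivial sites:
$$
H=\sum_{j\in\mathbb Z}\sum_{r\ge1}h_{[j,j+r-1]}.\tag{2}
$$
These terms are mutually orthogonal. Writing $h_r$ for any term of range $r$, set
$$
\|H\|_F^2=\sum_r\|h_r\|_2^2,\qquad \|H\|_\partial^2=\sum_r(r-1)\|h_r\|_2^2 .
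$$
The first is the squared norm per site. The second is the squared norm of the terms straddling a bond, so it equals $\sum_as_a^2$, where $s_a$ are the almost-Schmidt values of Ref. [1].

**Definition 1.** $H$ is **$\lambda$-localized**, with $\lambda<1$ and constant $M$, if $\|h_r\|_2\le M\lambda^{r/2}$ for all $r$.

It suffices to check this for any other grouping into terms $\tilde h_r$ on $r$ consecutive sites, because $\|h_r\|_2\le\sum_{r'\ge r}(r'-r+1)\|\tilde h_{r'}\|_2$.

An iMPO in regular form is an operator-valued matrix
$$
\widehat W=\begin{pmatrix}1&\hat c&\hat d\\0&\hat A&\hat b\\0&0&1\end{pmatrix},
$$
with terms $\tilde h_1=\hat d$ and $\tilde h_r=\hat c\hat A^{r-2}\hat b$. Successive factors act on successive sites. If $A_\alpha$ are the components of $\hat A$ in an orthonormal on-site basis, its transfer matrix is $T_A=\sum_\alpha\overline{A}_\alpha\otimes A_\alpha$. The iMPO is **first degree** if $T_A$ has spectral radius below one. Since $\|\tilde h_r\|_2^2$ is a matrix element of $T_A^{r-2}$, it is then $\lambda$-localized for every $\lambda$ between that radius and one.

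**Definition 2.** For an operator $O$ on site $0$ with $\|O\|\le1$, the **weight beyond $x$** and the **mean length** are
$$
w(x,t)=\|(1-E_x)O(t)\|_2^2,\qquad \ell(t)=\sum_{x\ge0}w(x,t).
$$
Thus $\ell(t)$ is the average extent to the right of the strings in $O(t)$.

## IV. Dynamics in the Thermodynamic Limit

For finitely supported $A$, the commutator $\mathcal LA=[H,A]$ lies in $L^2$ whenever $\|H\|_\partial<\infty$. Higher commutators need not, so we cannot use a power series. We instead adapt the argument for bounded surface energy [3] to the Frobenius norm.

**Proposition 3.** *Suppose $\|H\|_\partial<\infty$, as holds for every first degree iMPO. Then $\mathcal L$ is essentially self-adjoint on the finitely supported operators, and $A(t)=e^{it\overline{\mathcal L}}A$ defines a group of trace-preserving $*$-automorphisms of $\mathcal R$.*

*Moreover, let $H_N$ be finitely supported Hermitian operators with $[H_N,A]\to[H,A]$ in $L^2$ for every finitely supported $A$. Then $e^{iH_Nt}Ae^{-iH_Nt}\to A(t)$ in $L^2$ for every $A\in L^2$.*

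*Proof.* First let $H_N$ be the sum of the terms of (2) inside $\Lambda=[-N,N]$. Let $B_N$ be the sum of those meeting both $\Lambda$ and its complement. Then $\|B_N\|_2\le\sqrt2\|H\|_\partial$ and $E_\Lambda B_N=0$. For $X$ supported in $\Lambda$,
$$
\mathcal LX=[H_N,X]+[B_N,X],\qquad E_\Lambda[B_N,X]=0 .
$$
In particular $\mathcal L$ is symmetric. Given $A$ supported in $\Lambda$, put
$$
X_N=-i\int_0^\infty e^{-t}\,e^{iH_Nt}Ae^{-iH_Nt}\,dt .
$$
Then $\|X_N\|\le\|A\|$ and $(\mathcal L+i)X_N=A+[B_N,X_N]$. The last term is bounded in $L^2$ and orthogonal to all operators on $\Lambda$, so it tends weakly to zero. Hence $\mathcal L+i$ has dense range. The same holds for $\mathcal L-i$, which proves essential self-adjointness.

Convergence of self-adjoint generators on a common core implies strong convergence of their unitary groups [12]. This gives the last claim. Multiplication is $L^2$-continuous on sets bounded in sup norm, so the limits are automorphisms of $\mathcal R$. ∎

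## V. The Light Cone

**Proposition 4.** *Let $p\ge2$ and suppose $\kappa_p:=\sum_{r\ge2}r^{p+1}\|h_r\|_p<\infty$. Then for all integers $x\ge1$,*
$$
w(x,t)\le\frac{(1+8\kappa_p|t|)^p}{x^{p-1}}.\tag{3}
$$
*The same bound holds when (2) is restricted to a finite chain.*

*Proof.* By Proposition 3 it suffices to treat a finite chain. Write $\psi=O(t)$, $w_n=w(n,t)$, $q_k=w_{k-1}-w_k\ge0$ and $\theta=1-1/p$. Differentiating $\|E_n\psi\|_2^2$ gives
$$
|\dot w_n|\le2\,\big|\langle[H,E_n\psi],(1-E_n)\psi\rangle\big| .
$$
A term $h_{[a,b]}$ contributes only if $a\le n<b$. Its contribution to the inner product is $\langle[h_{[a,b]},Y],Y'\rangle$, where
$$
Y=(E_n-E_{a-1})\psi,\qquad Y'=(E_b-E_n)\psi .
$$
Both operators have sup norm at most 2 and squared 2-norm at most $\sum_{k=a}^bq_k$. Apply Hölder's inequality with exponents $(p,2/\theta,2/\theta)$ and the bound $\|Y\|_{2/\theta}\le\|Y\|_2^\theta\|Y\|^{1/p}$. This yields
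$$
|\dot w_n|\le8\sum_{a\le n<b}\|h_{[a,b]}\|_p\Big(\sum_{k=a}^bq_k\Big)^\theta.\tag{4}
$$

Let $f(k)=\min(\max(k,1),x)$ and define
$$
F=1+\sum_{n=1}^{x-1}\big[(n+1)^p-n^p\big]w_n\ \ge\ \sum_kf(k)^pq_k\ \ge\ x^pw_x .
$$
Note that $F(0)=1$. For an interval $[a,b]$ of length $r$ in (4) and $1\le n<x$, every $k\in[a,b]$ satisfies $n+1\le f(k)+r-1\le rf(k)$. Therefore
$$
\dot F\le8p\sum_{r\ge2}r^{p-1}\|h_r\|_p\sum_{(n,a)}\Big(\sum_{k=a}^{a+r-1}f(k)^pq_k\Big)^\theta .
$$
There are at most $xr$ pairs $(n,a)$, and each $k$ appears for at most $r^2$ of them. By Hölder's inequality the sum over pairs is at most $(xr)^{1/p}(r^2F)^\theta\le r^2x^{1/p}F^\theta$. So $\dot F\le8p\kappa_px^{1/p}F^\theta$. Integrating gives $F^{1/p}\le1+8\kappa_p|t|x^{1/p}$, and (3) follows. ∎

An operator on $r$ sites satisfies $\|h\|_p\le d^{r(1/2-1/p)}\|h\|_2$. For $\lambda$-localized $H$ with $\lambda=d^{-\gamma}$ and $0<\gamma<1$, it follows that $\kappa_p<\infty$ for all $2\le p<p_*$. This proves (1). Since the inequality on $p$ is strict, for an iMPO we may take $\lambda$ to be the spectral radius of $T_A$ itself. When $\lambda<1/d$ the sup norms decay exponentially, and the usual Lieb–Robinson bound applies.

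Because $p_*>2$, we can choose $p>2$ and sum (3) over $x$, using $w\le1$. Hence
$$
\ell(t)\le C_z(1+|t|)^z\qquad\text{for every } z>z_*=\frac{2}{1+\gamma}.\tag{5}
$$

## VI. Compression and Error Bounds

Having $p>2$ also makes the dynamics stable.

**Proposition 5.** *Suppose $H$ has $\kappa_p<\infty$ for some $p>2$, and let $z=p/(p-1)$. Let $H'$ be Hermitian and translation invariant with $\|H'\|_\partial<\infty$. For $O$ as in Definition 2, the two evolutions satisfy*
$$
\|O(t)-O'(t)\|_1\le C_p|t|\Big[(1+8\kappa_p|t|)^{z/2}\|H-H'\|_F+\|H-H'\|_\partial\Big].
$$

*Proof.* Work on a finite chain with $t>0$, and let $\delta=H-H'$. Duhamel's formula bounds the left side by $\int_0^t\|[\delta,O(s)]\|_1ds$. Put $\xi=\lceil(1+8\kappa_pt)^z\rceil$ and $I_k=[-2^k\xi,2^k\xi]$. Decompose $O(s)=\sum_{k\ge0}O_k$, where $O_0=E_{I_0}O(s)$ and $O_k=(E_{I_k}-E_{I_{k-1}})O(s)$.

Proposition 4 and its mirror image give $\|O_k\|_2^2\le C_p2^{-k(p-1)}$. The terms of $\delta$ meeting $I_k$ have total squared norm at most $|I_k|\,\|\delta\|_F^2+\|\delta\|_\partial^2$. By Cauchy–Schwarz,
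$$
\|[\delta,O_k]\|_1\le C_p2^{-k(p-1)/2}\big(2^{k/2}\sqrt\xi\,\|\delta\|_F+\|\delta\|_\partial\big).
$$
This is summable in $k$ because $p>2$. ∎

The compression algorithm of Ref. [1] keeps the $\chi'$ largest almost-Schmidt values on every bond. We run it with real matrices in a Hermitian on-site basis, so that its output is Hermitian.

**Proposition 6.** *Let $H$ be a first degree iMPO that is $\lambda$-localized with constant $M$. Let $H'$ be its truncation, and suppose $\varepsilon=(\sum_{a>\chi'}s_a^2)^{1/2}\in(0,\frac12]$. Then $H'$ is first degree, and*
$$
\|H-H'\|_F\le\varepsilon,\qquad\|H-H'\|_\partial\le C_{M,\lambda}\,\varepsilon\sqrt{\log(1/\varepsilon)} .
$$

The first bound is the counterpart of an estimate for weighted automata [11]. Both are proved in Appendix A. Together with Proposition 5 they give, for some $z<2$,
$$
\|O(t)-O'(t)\|_1\le C\varepsilon|t|\Big[(1+|t|)^{z/2}+\sqrt{\log(1/\varepsilon)}\Big].\tag{6}
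$$
Here $C$ and $z$ depend only on $M,\lambda,d$. No bond dimension enters, and nothing is assumed about the sup norm of $H'$. By Hölder's inequality, a correlator $\tau(O_1(t_1)\cdots O_n(t_n))$ of single-site operators of norm at most one changes by at most the sum of $n$ such errors. This includes out-of-time-order correlators.

## VII. Examples

Fix $d\ge2$ and $1/d<\lambda<1$, and put $\mu=\sqrt{\lambda d}>1$. Label the on-site basis by letters $0,\dots,d-1$. We take $O=Z_0$, where $Z|b\rangle=e^{2\pi ib/d}|b\rangle$.

For $m\ge5$ define the word $S_m=0\,0\,1^{m-4}\,0\,1$ of length $m$. Our first example lets each word hop past a neighboring letter:
$$
H=\sum_{m\ge5}\mu^m\sum_j\big(T_{m,j}+T_{m,j}^\dagger\big),\qquad T_{m,j}=\sum_b|b\,S_m\rangle\langle S_m\,b|_{[j,j+m]}.\tag{7}
$$
With $e_{ab}=|a\rangle\langle b|$,
$$
|bS_m\rangle\langle S_mb|=e_{b0}\otimes e_{00}\otimes e_{01}\otimes e_{11}^{\otimes(m-5)}\otimes e_{10}\otimes e_{01}\otimes e_{1b}.
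$$
The finite-state machine therefore consists of $2d$ paths, each with five intermediate states and one self-loop $\mu e_{11}$. So (7) is an upper-triangular iMPO of bond dimension $10d$, and the only nonzero eigenvalue of $T_A$ is $\mu^2/d=\lambda$.

**Proposition 7.** *For the first degree iMPO (7) there are $c,x_0>0$ such that*
$$
w(x,t)\ge c\,\frac{t^{p_*}}{x^{p_*-1}}\qquad\text{for } t\ge1,\ x\ge\max(x_0,t^{11}).\tag{8}
$$
*Moreover, for every $t>0$, $Z_0(t)$ is not a sup norm limit of finitely supported operators.*

The proof is in Appendices B and C. The last statement shows that the passage to $\mathcal R$ in Proposition 3 is necessary. Using $\ell(t)\ge xw(x,t)$ with $x=\lceil t^{11}\rceil$, we obtain for large $t$
$$
\ell(t)\ge c'\,t^{\,2-10(p_*-2)}.
$$
This is superballistic for $\gamma<1/21$, and the exponent tends to 2 as $\lambda\to1$. With (5), the supremum of the growth exponents of $\ell$ over first degree iMPOs is exactly 2, and it is not attained.

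The weight in (8) is small. If we drop the restriction on bond dimension, a fixed fraction of the operator can travel at the limiting rate.

**Proposition 8.** *For every $1/d<\lambda<1$ there are a translation-invariant $\lambda$-localized Hamiltonian, a constant $c>0$, and times $t_i\to\infty$ such that $w(\lfloor t_i^{z_*}/2\rfloor,t_i)\ge c$.*

The construction is in Appendix D.

## VIII. Conclusions

The first degree condition suffices for infinite-temperature dynamics. It gives a unique evolution, a light cone with exponent below 2, and control of correlators under compression. None of this requires an extensive ground state energy. The existence and light cone results apply equally to the flows generated by Hermitian quasilocal charges.

Two points remain open. Our upper bound does not include the endpoint $p=p_*$. Also, at finite bond dimension we have proved superballistic growth of the mean length and sharpness in the far tail, but we have not shown that a fixed fraction of the weight moves superballistically. That would require following the words in (7), or in a better model, for much longer times.

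## Appendix A: Proof for Compression

We prove Proposition 6. In the left canonical almost-Schmidt gauge of Ref. [1], $\hat c$ and $\hat b$ are traceless. The straddling terms sum to $\mathbf l\,\mathbf r=\sum_al_a\otimes r_a$, where
$$
\mathbf l=\hat c+\mathbf l\hat A,\qquad\mathbf r=\hat b+\hat A\mathbf r,\qquad\langle l_a,l_b\rangle=\delta_{ab},\qquad\langle r_a,r_b\rangle=s_a^2\delta_{ab}.
$$
For a column $\mathbf e$ of operators write $|\mathbf e|^2=\sum_a\|e_a\|_2^2$. Left canonicity says that
$$
|\hat c\,\mathbf e|^2+|\hat A\mathbf e|^2=|\mathbf e|^2.\tag{A1}
$$
Let $P$ project onto the retained indices and let $Q=1-P$. Truncation replaces $(\hat c,\hat A,\hat b)$ by $(\hat cP,P\hat AP,P\hat b)$.

*First degree.* The map $\Phi(X)=\sum_\alpha A_\alpha XA_\alpha^\dagger$ does not increase the trace of $X\ge0$. By the Perron–Frobenius theorem for positive maps, the truncated map has an eigenvector $X\ge0$ whose eigenvalue $\nu$ is its spectral radius. If $\nu\ge1$, then $X=PXP$ and
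$$
\operatorname{tr}X\le\operatorname{tr}P\Phi(X)P\le\operatorname{tr}\Phi(X)\le\operatorname{tr}X .
$$
Equality forces $\Phi(X)=P\Phi(X)P=X$, contradicting that $H$ is first degree.

*Norm per site.* Let primes denote truncated quantities and put $\Gamma=P\hat A$. The difference $\mathbf e=\mathbf r-\mathbf r'$ satisfies $\mathbf e=Q\mathbf r+\Gamma\mathbf e$, an orthogonal sum with $|Q\mathbf r|=\varepsilon$. By (A1), $|\mathbf e|^2\le\varepsilon^2+|\mathbf e|^2-|\hat c\,\mathbf e|^2$. Hence $\|H-H'\|_F=|\hat c\,\mathbf e|\le\varepsilon$.

*Straddling terms.* The Gram matrix $G=\operatorname{diag}(s_a^2)$ of $\mathbf r$ solves $G=\beta+\Phi(G)$, with $\beta=\sum_\alpha b_\alpha b_\alpha^\dagger$. The Gram matrix $G'$ of $\mathbf r'$ is obtained by iterating $X\mapsto P(\beta+\Phi(X))P$ from zero. Since $PGP\le G$, induction gives $G'\le G$. So replacing a final factor $\mathbf r'$ by $\mathbf r$ cannot decrease a norm.

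Let $\mathbf e_n=\sum_{k<n}\Gamma^kQ\mathbf r$. The orthogonal recursion $\mathbf e_{n+1}=Q\mathbf r+\Gamma\mathbf e_n$ gives $|\mathbf e_n|\le\sqrt n\,\varepsilon$. Also
$$
\mathbf e=\mathbf e_n+\Gamma^n(\mathbf r-\mathbf r'),\qquad\mathbf r-\mathbf e_n=\sum_{k<n}\Gamma^kP\hat b+\Gamma^n\mathbf r .
$$
Projecting the second identity onto strings that extend beyond the first $n$ sites gives $|\hat A^n\mathbf r-\Gamma^n\mathbf r|\le|\mathbf e_n|$. Therefore
$$
|\mathbf e|\le|\mathbf e_n|+2|\Gamma^n\mathbf r|\le3\sqrt n\,\varepsilon+2|\hat A^n\mathbf r|.
$$
Here $|\hat A^n\mathbf r|^2$ is the weight of the terms straddling $n+1$ consecutive bonds, which is at most $C_{M,\lambda}\lambda^n$. Choosing $n$ proportional to $\log(1/\varepsilon)$ gives $|\mathbf e|\le C\varepsilon\sqrt{\log(1/\varepsilon)}$. Finally,
$$
\|H-H'\|_\partial=\|\mathbf l\,\mathbf r-\mathbf l'\mathbf r'\|_2\le\|\mathbf l(\mathbf r-\mathbf r')\|_2+\|(\mathbf l-\mathbf l')\mathbf r\|_2 .
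$$
The first term is $|\mathbf e|$. The second is its mirror image and obeys the same bound, because the change to right canonical gauge is diagonal and commutes with $P$. ∎

## Appendix B: Detecting a Fast Word

We use the following fact repeatedly.

> **Disjointness.** In any string, two distinct occurrences of words from $\{S_m\}$ are disjoint.

Indeed, each word ends in 1 and contains 00 only at its start, so no occurrence starts strictly inside another. The starting point also determines the length.

Fix $S=S_m$, $v=\mu^m$ and $\rho=d^{-m}=v^{-p_*}$. We compare the chain $[-N,N]$ with a *background* chain $[-N,N-m]$. Their Hamiltonians $H$ and $\bar H$ consist of the terms that fit, as written in each example. Both satisfy the hypothesis of Proposition 3. We always take $N\to\infty$ first and omit errors that vanish in this limit. The symbol $o(1)$ refers to $m\to\infty$.

Let $V_y$ be the isometry inserting $S$ after background site $y$, and set $V(\phi)=\sum_y\phi(y)V_y$. The projector $n_y=V_yV_y^\dagger$ detects that occurrence. By disjointness,
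$$
\tau(n_{y_1}\cdots n_{y_k})\le\rho^k\quad\text{for distinct } y_i.\tag{B1}
$$
Schatten norms of maps from the background to the full chain are normalized by the background dimension. On such maps define $\mathcal DX=HX-X\bar H$. The evolution $e^{it\mathcal D}$ preserves all these norms.

Let $\Delta$ be the adjacency matrix of $\mathbb Z$. Its propagator is $g_u(k)=(e^{-iu\Delta})_{k0}=(-i)^{|k|}J_{|k|}(2u)$. We need these standard properties [13]:

- **(a)** $|g_u(k)|\le2^{-|k|}$ for $|k|\ge6|u|$. Hence $\|g_u\|_{\ell^1}\le C\sqrt{1+|u|}$.
- **(b)** $|g_u(k)|\le C|u|^{-1/3}$, and $|g_u(0)|^2\le C/(1+|u|)$.
- **(c)** As $u\to\infty$, the law of $k/u$ under $|g_u(k)|^2$ tends to that of $2\sin\vartheta$, with $\vartheta$ uniform.

**Lemma 9.** *For each $c_0>0$ there are $\epsilon_0,c>0$ with the following property. Let $L=vt$ satisfy $m^3=o(L)$ and $L\rho\le\epsilon_0$. Let $\Pi$ be a diagonal background projector commuting with $\bar H$, with $\tau(|Z_{-m}-Z_0|\,\Pi)\ge c_0$. Suppose that, uniformly for $y\in[L/2,L]$,*
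$$
\big\|\big(e^{-it\mathcal D}V_y-V(g_L(\cdot-y))\big)\Pi\big\|_1=o(1).\tag{B2}
$$
*Then for large $m$ and $x=\lfloor L/2\rfloor$ we have $w(x,t)\ge cL\rho$. If also $w(x,t)\le c_0^2/64$, then $\|(1-E_x)Z_0(t)\|\ge c_0/4$.*

*Proof.* Write $w=w(x,t)$. We may assume $w\le c_0^2/64$, since otherwise the first claim is immediate. Put $A=E_xZ_0(t)$, $D=Z_0(t)-A$ and $\phi=g_L(\cdot-y)$.

Since $y\ge x$, we have $AV_y=V_yA$. By Proposition 3, $A$ is within $\sqrt w$ in 2-norm of the background evolution of $Z_0$. Apply $e^{-it\mathcal D}$ to $DV_y\Pi$ and use (B2):
$$
\|DV_y\|_2\ge\|DV_y\Pi\|_1\ge\big\|\big(Z_0V(\phi)-V(\phi)Z_0\big)\Pi\big\|_1-\sqrt w-o(1).
$$
Now $Z_0V_{y'}=V_{y'}Z_0$ for $y'\ge0$, while $Z_0V_{y'}=V_{y'}Z_{-m}$ for $y'<-m$. Let $\phi^-$ be the restriction of $\phi$ to $[-6L,-m)$. By (a) and (b),
$$
Z_0V(\phi)-V(\phi)Z_0=V(\phi^-)(Z_{-m}-Z_0)+o(1)
$$
in sup norm. By (c), $\|\phi^-\|_{\ell^2}^2\ge\frac13-o(1)$.

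Let $\Pi_0$ project onto backgrounds with no $S$ in $[-8L,8L]$, so that $\tau(1-\Pi_0)\le17L\rho$. By disjointness, the maps $V_{y'}\Pi_0$ appearing in $V(\phi^-)\Pi_0$ have orthogonal ranges. Multiplying on the right by $\Pi_0$ therefore gives
$$
\|DV_y\|_2\ge\tfrac12(c_0-34L\rho)-\sqrt w-o(1)\ge c_0/4
$$
for small $\epsilon_0$. Equivalently, $\tau(D^\dagger Dn_y)\ge\rho c_0^2/16$. This proves the sup norm claim.

Let $\mathcal N$ be the sum of $n_y$ over $y\in[L/2,L]$. Using $\mathcal N\le1+\mathcal N(\mathcal N-1)$, $\|D\|\le2$ and (B1),
$$
(L/2-1)\rho\,c_0^2/16\le\tau(D^\dagger D\mathcal N)\le w+4L^2\rho^2 .
$$
For small $\epsilon_0$ this gives $w\ge cL\rho$. ∎

## Appendix C: Proof for the iMPO Example

Here $H$ is (7), and constants depend only on $d$ and $\lambda$. Let $B_y$ be the sum of the terms of $\bar H$ straddling the bond $(y,y+1)$.

**Lemma 10.** *We have*
$$
\mathcal DV_y=v(V_{y+1}+V_{y-1})+R_y,\qquad R_y=F_y-V_yB_y,\tag{C1}
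$$
*with maps $F_y$ such that, for all coefficients $a(y)$,*
$$
\Big\|\sum_ya(y)B_y\Big\|_2+\Big\|\sum_ya(y)F_y\Big\|_2\le C\|a\|_{\ell^2},\qquad\|[\bar H,B_y]\|_1+\|\mathcal DF_y\|_1\le C.\tag{C2}
$$

*Proof.* Terms of $H$ that miss the inserted word cancel the terms of $\bar H$ that do not straddle $y$. Every other summand moves an occurrence of some word $S'=S_k$. By disjointness, this is either the inserted word, giving $vV_{y\pm1}$, or an adjacent word moving one letter into it. Hence
$$
F_y=\sum_{k\ge5}\mu^k\big(J^{(1)}_{k,y}+J^{(2)}_{k,y}\big),
$$
where each $J$ is a partial isometry $uS'u'\mapsto uWu'$. The block is $W=0\,S'S^-$ for the first type and $W=S^+S'\,1$ for the second. Here $S^-$ and $S^+$ are $S$ without its first and last letter, respectively. Note that $\|J\|_2^2=\|J\|_1=d^{-k}$.

At fixed $k$ and type, the maps $J_{k,y}$ are orthogonal. A nonzero overlap would require $WzS'=S'zW$ for some string $z$, so $W$ would begin and end with $S'$. But the first type begins with 000 and the second ends with 11. Since $\mu^kd^{-k/2}=\lambda^{k/2}$ is summable, the 2-norm bound for $F$ follows.

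The $T_{k,j}$ are traceless with $\|T_{k,j}\|_2^2=d^{-k}$, so translates with disjoint supports are orthogonal. Each straddles $k$ bonds. Words of length $k$ thus contribute at most $Ck^{3/2}\lambda^{k/2}\|a\|_{\ell^2}$ to the 2-norm bound for $B$.

The terms meeting an interval of length $k+1$ have total 2-norm at most $Ck$. Cauchy–Schwarz then gives $\|[\bar H,B_y]\|_1\le C\sum_kk^2\lambda^{k/2}$.

In $\mathcal DJ$, only terms meeting the replaced block survive. Those from $\bar H$ contribute at most $Ckd^{-k/2}$ in 1-norm, by Cauchy–Schwarz again. For those from $H$, consider any occurrence in $uWu'$ other than the displayed $S'$. It is disjoint from $S'$. It also cannot meet either fragment of $S$, by disjointness applied to $uS$ and $Su'$. So only $S'$ and words adjacent to $W$ are moved. They contribute at most
$$
2\mu^kd^{-k}+2d^{-k}\sum_l(\mu/d)^l .
$$
Altogether $\mu^k\|\mathcal DJ\|_1\le Ck\lambda^{k/2}$, which is summable. ∎

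The error $R_y$ has size $O(1)$. To reach long times we show that the fast motion averages it out.

**Lemma 11.** *For $v^{-1/2}\le t\le v^{1/10}$, Eq. (B2) holds with $\Pi=1$, uniformly in $t$.*

*Proof.* Fix the starting point $y_0$ and put $\phi_s=g_{vs}(\cdot-y_0)$. By (C1) and Duhamel's formula, we must bound
$$
\Big\|\int_0^te^{is\mathcal D}\sum_y\phi_s(y)R_y\,ds\Big\|_1.\tag{C3}
$$
Divide $[0,t]$ into equal slices of length $\sigma$, with $n:=v\sigma\in[v^{0.22},2v^{0.22}]$.

*Evolution within a slice.* For $0\le u\le\sigma$, Duhamel's formula, (a) and $\|R_y\|_2\le C$ give
$$
\|e^{iu\mathcal D}V_y-V(g_{-vu}(\cdot-y))\|_2\le C\sigma\sqrt n .
$$
We have $e^{iu\mathcal D}(V_yB_y)=(e^{iu\mathcal D}V_y)\,e^{iu\bar H}B_ye^{-iu\bar H}$, and the first factor is an isometry. So (C2) and Cauchy–Schwarz imply
$$
\big\|e^{iu\mathcal D}R_y-F_y+V(g_{-vu}(\cdot-y))B_y\big\|_1\le C\sigma\sqrt n .
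$$
Also $\|\phi_s\|_{\ell^1}\le C\sqrt L$. Up to the isometry $e^{is\mathcal D}$ and an error $C\sigma^2\sqrt{nL}$, the slice starting at time $s$ therefore equals
$$
\sum_y\beta(y)F_y-\sum_{y',y}K(y',y)V_{y'}B_y,\tag{C4}
$$
where
$$
\beta(y)=\int_0^\sigma\phi_{s+u}(y)\,du,\qquad K(y',y)=\int_0^\sigma g_{-vu}(y'-y)\,\phi_{s+u}(y)\,du .
$$

*The coefficients are small.* By Fourier transform,
$$
\|\beta\|_{\ell^2}^2\le\int_0^{2\pi}\frac{d\vartheta}{2\pi}\min\big(\sigma^2,(v\cos\vartheta)^{-2}\big)\le C\sigma^2/n .
$$
By unitarity and (b),
$$
\|K\|_{\ell^2}^2=\int_0^\sigma\!\!\int_0^\sigma J_0(2v(u-u'))^2\,du\,du'\le C\sigma^2\log(2n)/n .
$$

*Summing over insertion points.* Let $I$ be the set of $y'$ within $12L$ of $y_0$. By (a), the other $y'$ contribute at most $C\sigma2^{-L}$ to (C4). Let $\mathbf V$ be the row $(V_{y'})_{y'\in I}$, so that $\mathbf V\mathbf V^\dagger=\mathcal N:=\sum_{y'\in I}n_{y'}$. Let $Q$ project onto $\mathcal N\ge3$. Then $\|(1-Q)\mathbf V\|\le\sqrt2$, and by (B1),
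$$
\|Q\mathbf V\|_2^2=\rho^{-1}\tau(\mathcal NQ)\le\rho^{-1}\tau\big(\mathcal N(\mathcal N-1)(\mathcal N-2)\big)\le|I|^3\rho^2\le C .
$$
The last step uses $L\le v^{1.1}$ and $\rho\le v^{-2}$. By Hölder's inequality, any background operators $X_{y'}$ satisfy
$$
\Big\|\sum_{y'\in I}V_{y'}X_{y'}\Big\|_1\le C\Big(\sum_{y'}\|X_{y'}\|_2^2\Big)^{1/2}.
$$
Take $X_{y'}=\sum_yK(y',y)B_y$ and use (C2). This bounds the 1-norm of (C4) by $C\sigma\sqrt{\log(2n)/n}$.

Adding the $t/\sigma$ slices, (C3) is at most
$$
Ct\sqrt{\log(2n)/n}+Ct^{3/2}n^{3/2}v^{-1/2}\le Cv^{-0.01}\sqrt{\log v}+Cv^{-0.02}=o(1).\qquad∎
$$

*Proof of Proposition 7.* With $\Pi=1$ we may take $c_0=1$, since $\tau|Z_{-m}-Z_0|\ge\frac12\tau|Z_{-m}-Z_0|^2=1$. In the range of Lemma 11 we have $L\ge v^{1/2}$ and $L\rho\le v^{-0.9}$, so Lemma 9 applies.

Given $t\ge1$ and large $x\ge t^{11}$, choose the least $m$ with $vt\ge2x$. Then $v\ge x^{10/11}\ge t^{10}$ and $v\le2\mu x/t$. Since $w$ decreases in $x$,
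$$
w(x,t)\ge cL\rho=c\,t\,v^{1-p_*}\ge c'\,t^{p_*}x^{1-p_*}.
$$

Now fix $t>0$ and let $m\to\infty$. Then $w(\lfloor L/2\rfloor,t)\to0$, so Lemma 9 gives $\|(1-E_x)Z_0(t)\|\ge\frac14$ for arbitrarily large $x$. This is impossible for a sup norm limit of finitely supported operators. ∎

## Appendix D: A Front with the Optimal Exponent

We prove Proposition 8 by adding one fast word at a time, with corrections that make it invisible to the earlier terms.

*One step.* Let $H^0=\sum_j\eta_j$ be translation invariant, with Hermitian terms of range $r_0$. Fix an integer $k\ge1$, chosen below, and take $m$ large. Call $S_{m-k}$ a *wall*, and call occurrences of $S=S_m$ and of walls *marked*. Put $L=d^{m-k}$ and $t=L/v$. Then $L\rho=d^{-k}$ and $L\ge t^{z_*}$.

Let $\pi_j$ project onto strings in which no marked occurrence meets the interval of $\eta_j$. Define
$$
G=\sum_j\pi_j\eta_j\pi_j,\qquad C_y=V_yGV_y^\dagger-Gn_y,\qquad H^1=G+\sum_yC_y+vH_{\rm hop}.
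$$
Here $H_{\rm hop}$ performs the moves $Sb\leftrightarrow bS$, provided that the letter $b$ belongs to no wall before or after the move. Distant terms cancel in $C_y$, so it has range $O(m)$.

Each term of $G$ preserves all marked occurrences. Hence $C_y$ is Hermitian, and by disjointness it preserves them too. It vanishes unless $n_y=1$, and it satisfies
$$
(G+C_y)V_y=V_yG.\tag{D1}
$$

*Size of the new terms.* Expand each $\pi_j$ in products of occurrence projectors. At most two disjoint marked occurrences can meet the interval of $\eta_j$. Thus $G-H^0+\sum_yC_y$ consists of polynomially many (in $m$) monomials per site. Each acts on an interval of length $r\in[m-k,4m]$, with rank at most $d^{r_0}$ and sup norm at most $\|\eta_0\|$. Their total 2-norm at range $r$ is at most $\mathrm{poly}(m)\,d^{-r/2}$. This is below $\lambda^{r/2}$ for large $m$, because $\lambda>1/d$.

Similarly, $vH_{\rm hop}$ has at most eight monomials per site, each of rank at most $d$, sup norm at most $\mu^m$, and range in $[m,4m]$. So $H^1-H^0$ has terms only in the ranges $[m-k,4m]$, with 2-norms at most $9\sqrt d\,\lambda^{r/2}$.

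*Free motion.* Let $\Pi$ project onto backgrounds having a wall in $[-10L,-8L]$ and a wall in $[8L,10L]$ with no marked occurrence between them. It commutes with the background version of $H^1$, since no hop can enter a wall.

As $m\to\infty$, the positions of walls and of copies of $S$, divided by $L$, converge to independent Poisson processes of intensities $1$ and $d^{-k}$. In the limit they are also independent of the letters at $0$ and $-m$. This follows from their factorial moments, because occurrences on disjoint intervals are independent and overlapping ones are impossible. Hence, for large $m$,
$$
\tau(|Z_{-m}-Z_0|\,\Pi)\ge e^{-20}e^{-16}(1-e^{-2})^2-o(1)\ge e^{-37}=:c_0 .
$$
This constant is independent of $k$ and $H^0$. We now fix $k$ so that $d^{-k}\le\epsilon_0$ in Lemma 9.

For $|y|\le7L$, the inserted word is far from all other marked occurrences. So (D1) gives the exact identity
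$$
(\mathcal DV_y)\Pi=v(V_{y+1}+V_{y-1})\Pi .
$$
For other $y$ the discrepancy has sup norm at most $v\,\mathrm{poly}(m)$. By (a), a wave starting in $[L/2,L]$ has $\ell^1$ mass $O(2^{-6L})$ there up to time $t$. Duhamel's formula gives (B2), and Lemma 9 yields
$$
w(\lfloor L/2\rfloor,t)\ge c_1
$$
for $H^1$ and all large $m$. The constant $c_1>0$ does not depend on $H^0$.

*Iteration.* Start from zero and repeat this step with lengths satisfying $m_{i+1}-k>4m_i$. This produces finite-range Hamiltonians $H^i$ and times $t_i\to\infty$. The ranges of successive additions are disjoint, so the limit $H$ is $\lambda$-localized.

As $m_{i+1}\to\infty$, both $\|H-H^i\|_F$ and $\|H-H^i\|_\partial$ tend to zero, uniformly in all later choices. Apply Proposition 5 with reference Hamiltonian $H^i$, and use $\|X\|_2^2\le\|X\|\,\|X\|_1$. We can thus choose $m_{i+1}$ so large that all later steps together change $Z_0(t_i)$ by at most $\sqrt{c_1}/2$ in 2-norm. Then $H$ satisfies $w(\lfloor t_i^{z_*}/2\rfloor,t_i)\ge c_1/4$ for every $i$. ∎
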